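\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ihat}{\widehat I}
\newcommand{\Pois}{\operatorname{Pois}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\cA}{\mathcal A}

\title{A Sharp Sample-Saving Law for KSG\\Mutual-Information Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

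\begin{document}
\maketitle

\begin{abstract}
We determine how much of the data used by the Kraskov--St\"ogbauer--Grassberger (KSG) estimator is actually needed. Consider all densities on which KSG has root-mean-square error at most $\epsilon$ from sample size $N$ onward, with no assumption on smoothness, tails, or channel structure. For every fixed dimension and neighbor index, we prove that estimating mutual information on this class takes
\[
\Bigl(\frac4{\pi^2}+o(1)\Bigr)\frac{N\log\log N}{\log N}
\]
observations. Above this threshold, one explicit estimator has error at most $\epsilon+o(1)$. Below it, the worst-case error of every estimator diverges. The estimator continues the mean KSG score analytically in the sample size. We also treat nearly deterministic channels, where KSG can retain a bias when a resolution parameter $u_n$, equal to $ne^{-I}$ in the Gaussian case, stays bounded. A fixed linear combination of KSG estimates removes this bias without knowledge of the channel. It is uniformly consistent over a Fisher-information class whenever $u_n\log n\to\infty$, and no estimator is uniformly consistent otherwise.
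\end{abstract}

\section{Introduction}

We study whether mutual information can be recovered from a sample that is too small for the KSG estimator \citep{kraskov}. Strong dependence makes the question pressing, since KSG needs a number of observations exponential in the information $I$ \citep{gao2015}. Gorle and Weissman \citep{gw} describe the failure precisely on a Gaussian channel with vanishing noise. When $u_n=ne^{-I}$ tends to a positive constant $u$, the error converges to a deterministic bias $B_{p,k}(u)$. They subtract this bias using the fraction of saturated neighborhoods. Their correction relies on the Gaussian model, and they observe that within that model a residual-variance estimator is more direct.

Their theorem shows that the fluctuations of KSG vanish well before its bias does. This suggests accepting more variance in exchange for less bias. We ask how far the exchange can go when no model is available.

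To pose the question without a model, let $\cK_N(\epsilon)$ consist of all densities on which KSG is $\epsilon$-accurate at every sample size $m\ge N$. Convergence-rate theorems for KSG, such as those in \citep{gao2018,zhao}, identify subsets of this class. We prove that its sample complexity has a sharp threshold at
\[
n=\frac4{\pi^2}\,\frac{N\log\log N}{\log N}.
\]
Thus KSG is not sample-optimal on any family for which it needs many observations. A single estimator with $n$ observations inherits, up to an additive $o(1)$, the guarantees that KSG attains with almost $(\pi^2/4)\,n\log n/\log\log n$ observations. No estimator can do this with a larger constant.

Logarithmic savings are familiar for discrete entropy \citep{valiant,jvhw,wuyang}. The closest result is the data amplification theorem of Hao and Orlitsky \citep{hao}, following \citep{hosw}. For every discrete law, it matches the plug-in entropy estimator at sample size $\epsilon n\log n$, up to an additive $O(\epsilon)$. For densities, Han, Jiao, Weissman, and Wu \citep{hjww} obtain an effective sample size $n\log n$ on Lipschitz balls, using a bandwidth tuned to the smoothness. Weighted estimators \citep{bsy,moon} and extrapolation from subsamples \citep{strong} remove terms of a bias expansion, and Holmes and Nemenman \citep{holmes} use subsamples to detect the bias of KSG. The class $\cK_N(\epsilon)$ has no alphabet, bandwidth, or bias expansion, and we know of no earlier result on its sample complexity. The answer also differs from the discrete one. A single KSG score ranges over an interval of length about $\log N$, so events of probability $1/\log N$ matter. This produces the factor $\log\log N$.

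We then return to nearly deterministic channels. Over a nonparametric class containing the Gaussian channel, the factor $\log\log N$ can be removed, and uniformly consistent estimation is possible exactly when $u_n\log n\to\infty$. This range includes the whole critical regime of \citep{gw}. It also includes part of their thin regime, where almost every neighborhood saturates and the true information exceeds the ceiling of KSG.

Our method draws on extrapolation of species counts \citep{good,osw}. In particular, combining convex duality with complex analysis to obtain lower bounds is due to Polyanskiy and Wu \citep{pw}; see also \citep{eriksson}. The continuation step is a Carleman formula \citep{aizenberg}, and the variance argument extends the reverse-rank argument of \citep{gw}. The main new ingredient is a decomposition of the mean KSG score into a \emph{positive} missing-mass functional and a remainder that does not grow with $N$. Positivity turns accuracy at two real sample sizes into a bound at complex sample sizes.

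Section~\ref{sec:setting} gives the definitions and the main theorem. Section~\ref{sec:complex} studies the mean score at complex sample sizes. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two halves of the theorem, and Section~\ref{sec:channels} treats nearly deterministic channels. Supporting variance, count, and smoothness estimates are proved in Appendices~\ref{app:variance}--\ref{app:fisher}.

\section{Estimator, resolved laws, and local information}
\label{sec:setting}

\subsection{Strict-radius KSG-1}

The dimensions $d_X,d_Y\ge1$ and the neighbor index $k\ge1$ are fixed. Observations $W_i=(X_i,Y_i)$ are independent with a common law $P$ that has a Lebesgue density $f$ on $\R^{d_X}\times\R^{d_Y}$. Distances are in the max norm, so ties have probability zero. Logarithms are natural, and $H_m=\sum_{j=1}^m1/j$. The letter $C$ denotes constants that depend only on parameters declared fixed. For a random variable, $\|\cdot\|_2$ is the $L^2$ norm.

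Take a query $w=(x,y)$ and a finite set $\cW$ of competitors. Let $R$ be the $k$th smallest distance from $w$ to $\cW$, with $R=\infty$ if $|\cW|<k$. Let $N_x$ count the competitors with $\|X_j-x\|<R$, and define $N_y$ likewise. The \emph{score} is
\[
T(w,\cW)=H_{N_x}+H_{N_y}.
\]
The digamma function satisfies $\psi(m+1)=\psi(1)+H_m$, so the KSG-1 estimator from $m>k$ observations is
\begin{equation}
\Ihat_{m,k}=H_{k-1}+H_{m-1}-\frac1m\sum_{i=1}^mT\bigl(W_i,\{W_j:j\le m,\ j\ne i\}\bigr).
\label{eq:ksg}
\end{equation}
For every $P$,
\begin{equation}
\|\Ihat_{m,k}-\E\Ihat_{m,k}\|_2\le Cm^{-1/2}\log m.
\label{eq:var}
\end{equation}
This bound is known \citep{gao2018,zhao,gw}, and it also follows from Appendix~\ref{app:variance}.

\subsection{Laws that KSG resolves}

Write $I(P)=I(X;Y)$ and define
\[
\cK_N(\epsilon)=\Bigl\{P:\ I(P)<\infty,\ \sup_{m\ge N}\|\Ihat_{m,k}-I(P)\|_2\le\epsilon\Bigr\}.
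\]

\begin{theorem}[Sample-saving law]
\label{thm:main}
Fix $\gamma>0$ with $\gamma\ne4/\pi^2$, and put $n=\lceil\gamma N\log\log N/\log N\rceil$. There is $\nu>0$ with the following property.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\gamma>4/\pi^2$, the estimator $\widetilde I$ in \eqref{eq:estimator} uses at most $n$ observations and depends only on $N,k,\gamma$. For all large $N$ and every $\epsilon\in(0,1]$,
\[
\sup_{P\in\cK_N(\epsilon)}\|\widetilde I-I(P)\|_2\le\epsilon+(\log N)^{-\nu}.
\]
\item If $\gamma<4/\pi^2$ and $\epsilon>0$ is fixed, then for all large $N$ every estimator $\check I$ based on $n$ observations, possibly randomized, satisfies
\[
\sup_{P\in\cK_N(\epsilon)}\|\check I-I(P)\|_2\ge(\log N)^{\nu}.
\]
\end{enumerate}
\end{theorem}

Throughout the proof, $\Lambda=\log\log N$ and $q=4k+20$.

\subsection{Information at a given mass}

For a query $w=(x,y)$, define the continuous distribution functions
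\[
a(r)=\Pp(\|X-x\|\le r),\quad b(r)=\Pp(\|Y-y\|\le r),\quad c(r)=\Pp(\|W-w\|\le r).
\]
For $0<s<1$, let $r_s=\min\{r:c(r)=s\}$, $a_s=a(r_s)$, and $b_s=b(r_s)$. The information density and its version at mass $s$ are
\[
\iota=\log\frac{f(x,y)}{f_X(x)f_Y(y)},\qquad \iota_s=\log\frac{s}{a_sb_s}.
\]
Since $s\le a_s,b_s\le1$, we have $|\iota_s|\le\log(1/s)$. Drawing the query from $P$, put
\[
\chi(s)=\E\bigl[\sqrt{s/a_s}+\sqrt{s/b_s}\bigr],\qquad
\varpi_m(s)=\frac{m}{\sqrt{ms}\,(1+ms)}.
\]
The next lemma, proved in Appendix~\ref{app:counts}, will be used to show that particular laws belong to $\cK_N(\epsilon)$.

\begin{lemma}[Bias and local information]
\label{lem:bias}
Let $\kappa_{m,k}$ be the $\operatorname{Beta}(k,m-k)$ density. Then $\kappa_{m,k}\le C\varpi_m$, and for $I(P)<\infty$,
\[
|\E\Ihat_{m,k}-I(P)|\le\int_0^1\E|\iota_s-\iota|\,\kappa_{m,k}(s)\dd s+C\int_0^1\chi(s)\varpi_m(s)\dd s.
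\]
\end{lemma}

\section{The Mean Score at Complex Sample Sizes}
\label{sec:complex}

\subsection{A Missing-Mass Representation}

Put $e_j(z)=e^{-z}z^j/j!$ and $Q(z)=\sum_{j<k}e_j(z)$, so that $Q'=-e_{k-1}$. Let $D_m$ be the mean score of a query from $P$ against $m$ independent competitors. Since $0\le D_m\le2H_m$, the function
\[
D(\lambda)=\sum_{m\ge0}e_m(\lambda)D_m
\]
is entire.

Delete one of $m$ competitors at random. With probability at most $k/m$ it is among the $k$ nearest, and the score changes by at most $2H_m$. Otherwise $R$ is unchanged. At most $N_x$ choices then lower $H_{N_x}$, each by $1/N_x$, and the same holds for $y$. Hence $|D_m-D_{m-1}|\le(2kH_m+2)/m$. Averaging over a Poisson number of competitors and using \eqref{eq:ksg} gives, for real $\lambda>k+1$,
\begin{equation}
D(\lambda)=H_{k-1}+H_{\lceil\lambda\rceil-1}-\E\Ihat_{\lceil\lambda\rceil,k}+O(\lambda^{-1/2}\log\lambda),
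\label{eq:depoisson}
\end{equation}
uniformly in $P$.

\begin{proposition}[Missing-mass representation]
\label{prop:missing}
For every $P$ and $L\ge1$, there is a positive measure $\mu$ on $[0,\infty)$ of total mass $2\log(1+L)$ such that, for $\re z>0$,
\[
\Bigl|D(Lz)-\int Q(zx)\,\mu(\mathrm dx)\Bigr|\le C\Bigl(\frac{|z|}{\re z}\Bigr)^{k+2}\bigl(1+\bigl|\log|z|\bigr|\bigr).
\]
\end{proposition}

\begin{proof}
Let $A_j,B_j$ be the two marginal distances from the query to competitor $j$. Among the other competitors, let $m_j$ count those with $A_l<A_j$, and let $\ell_j$ count those with $\max(A_l,B_l)<A_j$. Put $k_j=k-\ind\{B_j<A_j\}$. Then $A_j<R$ exactly when $\ell_j<k_j$, so
\begin{equation}
H_{N_x}=\sum_j\frac{\ind\{\ell_j<k_j\}}{1+m_j}.
\label{eq:rank}
\end{equation}

Now draw a query and one competitor from $P$, with marginal distances $A,B$. Abbreviate $a=a(A)$, $c=c(A)$, and $k'=k-\ind\{B<A\}$. Given the query, both $a(A)$ and $c(\max(A,B))$ are uniform on $[0,1]$. Define
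\[
g_i(y)=\int_0^1(1-v)^ie^{-yv}\dd v,
\]
which equals $\E[(i+1+\Pois(y))^{-1}]$ for $y\ge0$. By \eqref{eq:rank} and the Mecke equation \citep[Ch.~4]{last}, the contribution of $H_{N_x}$ to $D(\lambda)$ is
\begin{equation}
\E\sum_{i<k'}e_i(\lambda c)\,\lambda g_i\bigl(\lambda(a-c)\bigr).
\label{eq:mecke}
\end{equation}
This holds for $\lambda>0$, and hence for all complex $\lambda$. Set $\lambda=Lz$ and $\Gamma=|z|/\re z$. We make three replacements in \eqref{eq:mecke}.

First replace $k'$ by $k$. On $\{B<A\}$ we have $c=c(\max(A,B))$. Since $|g_i|\le1$ in the right half-plane, the cost is at most
$\int_0^\infty|\lambda e_{k-1}(\lambda c)|\dd c=\Gamma^k$.

Next replace $\lambda g_i(y)$, where $y=\lambda(a-c)$, by $\lambda/(1+\lambda a)$. The identities $yg_0=1-e^{-y}$ and $yg_i=1-ig_{i-1}$, with $|e^{-y}|\le\Gamma/|y|$, give
\[
|g_i(y)-(1+y)^{-1}|\le C\Gamma(1+|y|)^{-2}.
\]
We also have $1+|\lambda|a\le(1+|y|)(1+|\lambda|c)$, and $|1+v|\ge(1+|v|)/\sqrt2$ whenever $\re v\ge0$. Therefore
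\[
\Bigl|\lambda g_i(y)-\frac{\lambda}{1+\lambda a}\Bigr|\le C\Gamma\,\frac{|\lambda|(1+|\lambda|c)^2}{(1+|\lambda|a)^2}.
\]
For $i<k$, we have $(1+|\lambda|c)^2|e_i(\lambda c)|\le C\Gamma^{k+1}$. Since $a$ is uniform, the cost is at most $C\Gamma^{k+2}$.

Finally replace $\lambda/(1+\lambda a)$ by $L/(1+La)$. As $|Q(\lambda c)|\le C\Gamma^{k-1}$, the cost is at most
\[
C\Gamma^{k-1}\int_0^\infty\frac{(1+|z|)\dd v}{(1+|z|v)(1+v)}\le C\Gamma^{k-1}\bigl(1+\bigl|\log|z|\bigr|\bigr).
\]
What remains is the integral of $Q(zx)$ against the positive measure
$\E[L(1+La)^{-1}\ind\{Lc\in\cdot\}]$, whose mass is $\log(1+L)$. Adding the corresponding measure for $H_{N_y}$ gives $\mu$.
\end{proof}

\subsection{Thinning}

The data determine $D$ accurately in a disk. For complex $\theta$, put
\[
T_\theta(w,\cW)=\sum_{\mathcal V\subseteq\cW}\theta^{|\mathcal V|}(1-\theta)^{|\cW|-|\mathcal V|}\,T(w,\mathcal V).
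\]
For $\theta\in[0,1]$, this is the mean score when each competitor is kept with probability $\theta$. Formula \eqref{eq:Psi} evaluates it from distance ranks, without enumerating subsets. Let $\cW$ now be a sample from $P$ of size $\Pois(n')$, where $n'\ge2$, and define the random polynomial
\[
\widehat D(\theta)=\frac1{n'}\sum_{w\in\cW}T_\theta(w,\cW\setminus\{w\}).
\]

\begin{lemma}[Complex thinning]
\label{lem:thin}
If $0<\eta\le1$ and $|1-\theta|\le1-\eta$, then for every $P$,
\[
\|\widehat D(\theta)-D(n'\theta)\|_2\le C\eta^{-k-4}\,\frac{\log n'}{\sqrt{n'}}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:variance}.

\section{The Extrapolated Estimator}
\label{sec:upper}

Let $\gamma>4/\pi^2$, and fix $z_0\in(0,1)$ with $\gamma z_0>4/\pi^2$. Put
\[
L=N/z_0,\qquad n'=n-n^{2/3},\qquad t=L/n',\qquad \sigma=(t+2)/\pi.
\]
For $\re\zeta>0$, define
\[
z(\zeta)=1-\frac2\pi\arctan\zeta,\qquad h(\zeta)=\frac2\pi(\zeta-\arctan\zeta).
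\]
The map $z$ takes the right half-plane conformally onto the strip $0<\re z<1$. Let $\zeta_0>0$ satisfy $z(\zeta_0)=z_0$, and note that $h(\zeta_0)>0$. For a function $F$ on the strip, set
\[
\cA[F]=\frac1{2\pi\mathrm i}\int_{\sigma-\mathrm i\infty}^{\sigma+\mathrm i\infty}F(z(\zeta))\,
e^{\Lambda\{h(\zeta)-h(\zeta_0)\}}\Bigl(\frac{1+\zeta_0}{1+\zeta}\Bigr)^{q}\frac{\mathrm d\zeta}{\zeta-\zeta_0}.
\]
Draw an independent $\Pois(n')$ number. If it exceeds $n$, output $\widetilde I=0$. Otherwise let $\cW$ consist of that many observations, and output
\begin{equation}
\widetilde I=H_{k-1}+H_{N-1}-\frac{\cA[z\mapsto\widehat D(tz)]}{\cA[1]}.
\label{eq:estimator}
\end{equation}
This number is real by conjugation symmetry. The proof below shows that $\cA[1]\to1$.

\begin{proposition}[Prediction under bounded drift]
\label{prop:predict}
There is $\nu>0$ such that, for all large $N$ and every $P$ with
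$|\E\Ihat_{\lceil L\rceil,k}-\E\Ihat_{N,k}|\le2$,
\[
\|\widetilde I-\E\Ihat_{N,k}\|_2\le(\log N)^{-\nu}.
\]
\end{proposition}

Every $P\in\cK_N(\epsilon)$ with $\epsilon\le1$ satisfies the hypothesis and has $|\E\Ihat_{N,k}-I(P)|\le\epsilon$. The proposition therefore proves Theorem~\ref{thm:main}(a).

\begin{proof}
Put $\Phi(z)=D(Lz)-D(L)$. By \eqref{eq:depoisson} and the hypothesis, $|\Phi(z_0)|\le C$.

\medskip\noindent\emph{A bound in the strip.}
Take $\mu$ from Proposition~\ref{prop:missing}. Applying that proposition at $z_0$ and at $1$ gives
$\int\{Q(z_0x)-Q(x)\}\mu(\mathrm dx)\le C$. The integrand is at least $(1-z_0^k)x^ke^{-x}/k!$. Since $\mu$ is positive,
\begin{equation}
\int x^ke^{-x}\mu(\mathrm dx)\le C,\qquad \mu([0,\infty))\le Ce^{\Lambda}.
\label{eq:two-bounds}
\end{equation}
Let $\rho=\re z\in(0,1)$ and $\Upsilon=(1+|z|)/\rho$. Integrating $Q'$ along the segment from $x$ to $zx$ gives
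\[
|Q(zx)-Q(x)|\le(1+|z|)^kx^ke^{-\rho x}\le
\begin{cases}
\Upsilon^ke^{(1-\rho)\Lambda}x^ke^{-x},&x\le\Lambda,\\
C\Upsilon^k\Lambda^ke^{-\rho\Lambda},&x>\Lambda.
\end{cases}
\]
The remainder in Proposition~\ref{prop:missing} is at most $C\Upsilon^{k+3}$. Hence \eqref{eq:two-bounds} shows that $F=\Phi$ satisfies
\begin{equation}
|F(z)|\le C\Lambda^k\Upsilon^{k+3}e^{(1-\re z)\Lambda}.
\label{eq:strip}
\end{equation}
The constant function $F=1$ satisfies \eqref{eq:strip} as well.

\medskip\noindent\emph{Continuation error.}
The function $z(\zeta)$ has positive real part, and $z(1)=1/2$. The standard Herglotz bounds give $\re z\ge1/(2\varrho)$ and $|z|\le\varrho/2$, where $\varrho=|1+\zeta|^2/\re\zeta$. Thus $\Upsilon\le3\varrho^2$. By the choice of $h$,
\begin{equation}
\re h(\zeta)+1-\re z(\zeta)=\frac2\pi\re\zeta.
\label{eq:cancel}
\end{equation}
For analytic $F$ obeying \eqref{eq:strip}, the integrand of $\cA[F]$ therefore decays at least like $|\zeta|^{-2}$ in $1/\Lambda\le\re\zeta\le\sigma$. For large $N$ we have $1/\Lambda<\zeta_0/2$ and $\sigma>2\zeta_0$. Moving the contour to $\re\zeta=1/\Lambda$ crosses only the pole at $\zeta_0$. By \eqref{eq:strip} and \eqref{eq:cancel},
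\[
|\cA[F]-F(z_0)|\le C\Lambda^{3k+6}e^{-\Lambda h(\zeta_0)}\le C(\log N)^{-h(\zeta_0)/2}.
\]
Apply this to $\Phi$ and to $1$. Since $|\Phi(z_0)|\le C$,
\begin{equation}
\frac{\cA[D(L\,\cdot)]}{\cA[1]}=D(L)+\frac{\cA[\Phi]}{\cA[1]}=D(N)+O\bigl((\log N)^{-h(\zeta_0)/2}\bigr).
\label{eq:continuation}
\end{equation}

\medskip\noindent\emph{Sampling error.}
We have $t\sim(\log N)/(\gamma z_0\Lambda)\to\infty$. On $\re\zeta=\sigma$, the expansion $1/z=\pi\zeta/2+O(1/|\zeta|)$ gives $\re(1/z)\ge(t+1)/2$. For $\theta=tz$, it follows that
\[
1-|1-\theta|^2=|\theta|^2\{2\re(1/\theta)-1\}\ge t|z|^2\ge\frac1{C|\zeta|^2}.
\]
Lemma~\ref{lem:thin} thus applies with $1/\eta\le C|\zeta|^2$, and $n'\theta=Lz$. For the untruncated Poisson sample, Minkowski's inequality and \eqref{eq:cancel} yield
\[
\bigl\|\cA[\widehat D(t\,\cdot)]-\cA[D(L\,\cdot)]\bigr\|_2
\le Ce^{2\Lambda\sigma/\pi}\frac{\log n'}{\sqrt{n'}}
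=N^{\frac{2}{\pi^2\gamma z_0}-\frac12+o(1)}.
\]
The exponent is negative because $\gamma z_0>4/\pi^2$.

The Poisson size exceeds $n$ with probability at most $n^{-1/3}$, by Chebyshev's inequality. On that event the error is $|\E\Ihat_{N,k}|\le C\log N$. Combining these bounds with \eqref{eq:continuation} and \eqref{eq:depoisson} proves the claim with $\nu=h(\zeta_0)/3$.
\end{proof}

\section{The Matching Lower Bound}
\label{sec:lower}

We build laws from many cells of two types, concentrated and diffuse. Their information densities differ by a multiple of $\log N$, but a cell containing a single observation does not reveal its type. The cell masses must be large enough for KSG to succeed with $N$ observations, yet conceal the total mass of each type from $n$ observations.

Let $\gamma<\gamma'<4/\pi^2$, and fix $\beta\in(0,1)$ such that
\[
\tau_0:=2(1+\beta)\sqrt{\gamma'}<4/\pi.
\]
In this section, $t=(\log N)/(\gamma'\Lambda)$.

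\subsection{Choosing the Cell Masses}

\begin{lemma}[A hidden signed measure]
\label{lem:dual}
There is $\nu_1\in(0,1)$ such that, for all large $N$, some signed measure $\Delta$ on $[0,\infty)$ satisfies
\[
\int\Omega\dd|\Delta|\le1,\qquad
\sum_{j\ge2}(1+\beta)^j\Delta_j^2\le N^{-1-\beta},\qquad
\int x\,\Delta(\mathrm dx)\ge e^{-(1-\nu_1)\Lambda}.
\]
Here $\Omega(x)=(1+x)^q(1+e^{(1+\nu_1)\Lambda-x})$ and $\Delta_j=\int e_j(x/t)\,\Delta(\mathrm dx)$.
\end{lemma}

\begin{proof}
Let $U\ge0$ be the Poisson extension of $(1-u^2)_+$ to the upper half-plane. The harmonic function $U(w)-\re(1-w^2)$ vanishes on $(-1,1)$, so by reflection $U$ is smooth near $0$. Its normal derivative there is
\[
-\frac1\pi\int_\R\frac{1-(1-u^2)_+}{u^2}\dd u=-\frac4\pi.
\]
Thus $U(w)=1-(4/\pi)\im w+O(|w|^2)$. Since $\tau_0<4/\pi$, we can fix small $r>0$ and $\nu_1\in(0,1)$ such that
\begin{equation}
\frac1\pi\int_0^\pi\bigl\{U(re^{\mathrm i\vartheta})-1+\tau_0r\sin\vartheta\bigr\}\dd\vartheta\le-3\nu_1.
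\label{eq:circle}
\end{equation}

\medskip\noindent\emph{Duality.}
Put $\alpha_j=N^{(1+\beta)/2}(1+\beta)^{j/2}$. Give the real space $C_0[0,\infty)\oplus\ell^2$ the sum of the two norms, and consider the subspace of pairs
\[
\Bigl(\Omega^{-1}\sum_{j\ge2}v_j\alpha_je_j(\cdot/t),\ v\Bigr),\qquad v=(v_j)_{j\ge2}\text{ finitely supported}.
\]
Suppose that $(x/\Omega,0)$ has distance at least $e^{-(1-\nu_1)\Lambda}$ from this subspace. By the Hahn--Banach theorem, some functional of norm at most one vanishes on the subspace and is at least that large at $(x/\Omega,0)$. It consists of a signed measure $\Omega\Delta$ and a sequence, each of norm at most one. Vanishing on the subspace forces the sequence to be $(-\alpha_j\Delta_j)_{j\ge2}$. This $\Delta$ has all three properties.

If the distance is smaller, there is a finitely supported $v$ with $|v_j|\le1$ such that the entire function
\[
F_0(x)=1-\frac1x\sum_{j\ge2}v_j\alpha_je_j(x/t)
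\]
satisfies $|xF_0(x)|\le e^{-(1-\nu_1)\Lambda}\Omega(x)$ for $x\ge0$. We show that this is impossible for large $N$.

\medskip\noindent\emph{A growth estimate.}
Let $F(w)=F_0(w^2)e^{-\beta w^2/t}$. This function is even, and $F(0)=1$. Summing the exponential series gives
\[
|F_0(x)|\le1+N^{(1+\beta)/2}\exp\bigl[\{(1+\beta)|x|-\re x\}/t\bigr].
\]
Since $|w^2|-\re(w^2)=2(\im w)^2$,
\[
|F(w)|\le2\exp\bigl[(1+\beta)\{\tfrac12\log N+2(\im w)^2/t\}\bigr].
\]
Set $V=\frac12\sqrt{t\log N}$ and $F_1(w)=F(w)w^2/(w+\mathrm i)^{2q}$. Then $|F_1|\le2N^{1+\beta}$ on the strip $0\le\im w\le V$. On the real axis,
\[
|F_1(u)|\le2\exp\{(2\nu_1-1)\Lambda+(\Lambda-u^2)_+\}.
\]
Put $\tau=\{(1+\beta)\log N+\Lambda\}/V=(\tau_0+o(1))\sqrt\Lambda$. The inequality
\[
\log|F_1(w)|\le\log2+(2\nu_1-1)\Lambda+\Lambda U(w/\sqrt\Lambda)+\tau\im w
\]
holds on both edges of the strip. The left side minus the right side is subharmonic and bounded above. The inequality therefore holds throughout the strip, by the Phragm\'en--Lindel\"of principle.

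The upper half of the circle $|w|=r\sqrt\Lambda$ lies in the strip, and on it $\log|F|\le\log|F_1|+O(\log\Lambda)$. Evenness, the sub-mean inequality, and \eqref{eq:circle} now give
\[
0=\log|F(0)|\le\{2\nu_1-3\nu_1+o(1)\}\Lambda,
\]
a contradiction.
\end{proof}

\subsection{Concentrated and Diffuse Cells}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(b)}]
Let $\Pi$ be the probability measure formed by adding $|\Delta|/2$, the exponential law of mean $t/\beta$ with weight $1/t$, and an atom at zero. Its mean $\bar x$ lies in $[1/\beta,1+1/\beta]$. Its moments up to order $20$ are at most $C(\log N)^{20}$. Moreover,
\begin{equation}
\int x(1+x)^{k-1}e^{-x}\,\Pi(\mathrm dx)\le C\bigl(e^{-(1+\nu_1)\Lambda}+t^{-2}\bigr)=o(1/\log N).
\label{eq:small-missing}
\end{equation}

\medskip\noindent\emph{Construction.}
Put $G_1=\lceil(N/\bar x)^{1/2}\rceil$ and $G_2=\lceil N^{1/10}\rceil$. In each marginal space, \emph{tile} $(j,l)$ is the unit cube shifted by $9G_2j+3l$ along the first coordinate, for $1\le j\le G_1$ and $1\le l\le G_2$. The tiles with a common $j$ form a \emph{row}. Distinct tiles are at distance at least $2$. Rows have diameter at most $3G_2$ and are at distance at least $6G_2$ from one another. A \emph{cell} is the product of an $X$-row and a $Y$-row.

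Under hypothesis $\omega\in\{-1,1\}$, the $G_1^2$ cells receive independent pairs $(x_i,\xi_i)$ with
\[
\Pp(x_i\in\mathrm dx,\ \xi_i=\xi)=\tfrac12\Pi(\mathrm dx)+\tfrac14\omega\xi\,\Delta(\mathrm dx),\qquad\xi\in\{-1,1\}.
\]
Let $\Sigma=\sum_ix_i$. The law $P$ gives cell $i$ mass $p_i=x_i/\Sigma$. If $\xi_i=-1$, this mass is uniform on the cell. If $\xi_i=1$, it is uniform on one product of tiles in the cell, chosen independently and uniformly at random.

Under either hypothesis, the following hold with probability tending to one.
\begin{enumerate}[label=(\roman*)]
\item $|\Sigma-N|\le N^{2/3}$ and $\max_ix_i\le N^{1/10}$.
\item Every tile has marginal probability $\{1+O(1/\log N)\}/(G_1G_2)$.
\item $\mathfrak m:=\sum_ip_i\,\Pp\{\Bin(N-1,p_i)<k\}=o(1/\log N)$.
\end{enumerate}
Item (i) follows from the second and twentieth moments of $\Pi$.

For (ii), $\Sigma$ times the mass of a tile is a sum of $G_1$ independent variables. Each has mean $\bar x/G_2$, and second and fourth moments at most $(\log N)^C/G_2$. By the fourth-moment inequality, a relative deviation above $1/\log N$ has probability at most $(\log N)^C(G_2/G_1)^2$. A union bound over the $2G_1G_2$ tiles gives $N^{-1/5+o(1)}$.

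For (iii), item (i) implies $\Pp\{\Bin(N-1,p_i)<k\}\le C(1+x_i)^{k-1}e^{-x_i}$. Now use \eqref{eq:small-missing} and Markov's inequality.

\medskip\noindent\emph{KSG resolves these laws.}
Assume (i)--(iii). Take a query in the support of cell $i$, and let $s<p_i$.

If the cell is concentrated, then $r_s\le1$, so each marginal ball meets only the tile of the query. The joint law on that product of tiles is a product measure with the same conditional marginals as $P_X$ and $P_Y$. Hence $\iota_s=\iota$. If the cell is diffuse, then $r_s\le3G_2$, so each marginal ball meets only the row of the query. By (ii), both $\iota_s$ and $\iota$ equal $\log(p_iG_1^2)+o(1)$. In both cases,
\[
\max(s/a_s,s/b_s)\le2p_iG_1G_2\le CN^{-3/10}.
\]
For $s\ge p_i$, we use $|\iota_s-\iota|\le2\log(1/p_i)+C\log N$. Cells with $p_i<N^{-2}$ contribute $o(1)$ to the expectation of this bound. Hence, uniformly in $s$,
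\[
\E|\iota_s-\iota|\le o(1)+C\log N\sum_{i:\,p_i\le s}p_i,\qquad
\chi(s)\le o(1)+2\sum_{i:\,p_i\le s}p_i.
\]
For $m\ge N$,
\[
\int_{p_i}^1\kappa_{m,k}(s)\dd s=\Pp\{\Bin(m-1,p_i)<k\}\le\Pp\{\Bin(N-1,p_i)<k\}.
\]
The first integral in Lemma~\ref{lem:bias} is thus at most $o(1)+C\mathfrak m\log N=o(1)$. For any fixed $A>0$, the second is at most
\[
o(1)+2\sum_ip_i\int_{Np_i}^\infty\frac{\mathrm dy}{\sqrt y\,(1+y)}
\le o(1)+2\pi\sum_{i:\,Np_i\le A}p_i+\frac4{\sqrt A}.
\]
The last sum is $O(e^A\mathfrak m)=o(1)$, and $A$ is arbitrary. Together with \eqref{eq:var}, this shows that $P\in\cK_N(\epsilon)$ for large $N$.

\medskip\noindent\emph{The informations are separated.}
Positions within the two tiles are independent of each other and of the tile labels. Let $p_+$ be the total mass of the concentrated cells. By (ii),
\[
I(P)=2\log(G_1G_2)+\sum_ip_i\log p_i-2(1-p_+)\log G_2+o(1).
\]
Chebyshev's inequality gives
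\[
\sum_ip_i\log p_i=\frac1{\bar x}\int x\log x\dd\Pi-\log N+o_{\Pp}(1),\qquad
p_+=\frac12+\frac{\omega}{4\bar x}\int x\dd\Delta+O_{\Pp}(N^{-1/4}).
\]
Thus $I(P)=I_0+\omega\Theta+o_{\Pp}(1)$, where $I_0$ is deterministic and does not depend on $\omega$, and
\[
\Theta=\frac{\log G_2}{2\bar x}\int x\dd\Delta\ge\frac{(\log N)^{\nu_1}}C.
\]

\medskip\noindent\emph{The samples are indistinguishable.}
Observe $\Pois(\Sigma/t)$ points from $P$. Since $\gamma'>\gamma$, there are at least $n$ of them with probability tending to one. Under each hypothesis the data in distinct cells are independent, and cell $i$ holds $\Pois(x_i/t)$ points.

Record the count $j$ of a cell, and also its type if $j\ge2$. Given this record, the data in the cell have a law that does not depend on $\omega$. Indeed, after averaging over the random tiles, a single point is uniform on the cell for both types.

Put $\Pi_j=\int e_j(x/t)\dd\Pi$. The exponential component gives $\Pi_j\ge t^{-1}\beta(1+\beta)^{-j-1}$. The records $j=0,1$ have probabilities $\Pi_0,\Pi_1$ under both hypotheses. A record $(j,\xi)$ has probability $\Pi_j/2+\omega\xi\Delta_j/4$. The squared Hellinger distance between the two laws of the data is therefore at most
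\[
G_1^2\sum_{j\ge2}\frac{\Delta_j^2}{\Pi_j}\le CtN^{-\beta}\longrightarrow0.
\]

Apply $\check I$ to $n$ of the points in random order, and guess $\omega$ from the sign of $\check I-I_0$. Under one hypothesis, this guess is wrong with probability at least $1/2-o(1)$. Hence some $P\in\cK_N(\epsilon)$ has $\Pp\{|\check I-I(P)|\ge\Theta/2\}\ge1/3$. This proves the claim with $\nu=\nu_1/2$.
\end{proof}

\section{Nearly Deterministic Channels}
\label{sec:channels}

Let $d_X=d_Y=p$, and fix $M\ge20p$. For $0<\delta\le1/2$, let $\mathcal C(\delta)$ contain the laws for which $\sqrt f$ has a weak gradient and, for some $M$-Lipschitz map $\phi:\R^p\to\R^p$,
\[
\E\|X\|^2\le M,\qquad\E\|Y-\phi(X)\|^2\le M\delta,\qquad\int|\nabla\sqrt f|^2\le M/\delta.
\]
The source, the map, and the noise law are all unknown, and the noise may depend on the input. Put $u_n=n\delta^{p/2}$. The class contains the channel $Y=(1-\delta)X+\sqrt{\delta(1-\delta)}Z$ of \citep{gw}, where $X,Z$ are independent standard Gaussian vectors. For that channel $u_n=ne^{-I}$.

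\begin{lemma}[Local information on the channel class]
\label{lem:fisher}
Let $S=\delta^{-p/2}$. For $P\in\mathcal C(\delta)$ and $0<s<1$,
\[
\E|\iota_s-\iota|+\chi(s)\le C\{(Ss)^{1/(10p)}+(Ss)^{1/(5p)}\}.
\]
In particular, $I(P)<\infty$.
\end{lemma}

The proof is in Appendix~\ref{app:fisher}.

On this class, ordinary KSG estimates on nested subsamples suffice. We take the weights from the Jackson kernel. A related weighting of distinct counts at several sample sizes is used for discrete entropy in \citep{streaming}. Let $r=\lceil(\log n)/20\rceil$ and $m_0=\lfloor(n-1)/(2r-1)\rfloor$. Let $\mathsf U$ be the Chebyshev polynomial with $\mathsf U(\cos\vartheta)=\sin(r\vartheta)/\sin\vartheta$. Define
\[
J(y)=\frac{\int_0^y\mathsf U(\sqrt x)^4\dd x}{\int_0^1\mathsf U(\sqrt x)^4\dd x}=\sum_{j=1}^{2r-1}v_jy^j,
\qquad
\Ihat^{\,\mathrm{lin}}_n=\sum_{j=1}^{2r-1}v_j\,\Ihat_{jm_0+1,\,1}.
\]
The weights depend only on $n$.

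\begin{theorem}[Model-free removal of the critical bias]
\label{thm:channels}
The following statements hold, with errors taken uniformly over $\mathcal C(\delta)$ and $\delta=\delta_n$ allowed to depend on $n$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $u_n\ge1$, then $\|\Ihat_{n,k}-I\|_2\le Cu_n^{-1/(10p)}$.
\item If $n$ is large and $u_n\log n\ge1$, then $\|\Ihat_n^{\,\mathrm{lin}}-I\|_2\le C(u_n\log n)^{-1/(10p)}$.
\item If $u_n\log n$ does not tend to infinity, no estimator has worst-case $L^2$ error tending to zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Both exponents in Lemma~\ref{lem:fisher} are below $1/2$. For every $L>0$, therefore,
\begin{equation}
\int_0^1\{\E|\iota_s-\iota|+\chi(s)\}\varpi_L(s)\dd s\le C\{(S/L)^{1/(10p)}+(S/L)^{1/(5p)}\}.
\label{eq:integrated}
\end{equation}
Part (a) follows from this bound with $L=n$, Lemma~\ref{lem:bias}, \eqref{eq:var}, and $u_n\le n$.

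For (b), note that $|\mathsf U(\sqrt y)|\le\min\{r,(1-y)^{-1/2}\}$. The range $0\le\vartheta\le1/r$ shows that the denominator of $J$ is at least $r^2/C$. Thus
\[
0\le J'(y)\le Cr^2\{1+r^2(1-y)\}^{-2},\qquad0\le y\le1.
\]
Set $L=m_0r^2$, which is of order $n\log n$, and put $y=(1-s)^{m_0}$. We claim that
\[
\kappa(s):=\sum_jv_j\,jm_0(1-s)^{jm_0-1}=m_0(1-s)^{m_0-1}J'(y)\le\frac{CL}{(1+Ls)^2}.
\]
For $m_0s\le1$, use $1-y\ge m_0s/2$. For $m_0s>1$, use $1-y\ge1/2$ and $(1-s)^{m_0-1}\le C(m_0s)^{-2}$. Lemma~\ref{lem:linear} and \eqref{eq:integrated} now bound the bias by $C(u_n\log n)^{-1/(10p)}$.

By the Chebyshev recurrence, the absolute values of the coefficients of $\mathsf U$ sum to at most $3^r$. Hence $\sum_j|v_j|\le C3^{4r}\le Cn^{0.22}$. By \eqref{eq:var}, the standard deviation is at most $Cn^{-1/4}$, which is absorbed in the stated bound.

For (c), let $V$ have an arbitrary law on $\{0,\dots,\lfloor\delta^{-1/2}\rfloor-1\}^p$, an alphabet of size $S'\ge2^{-p}S$. Put $X=\sqrt\delta(V+Z)$ and $Y=\sqrt\delta(V+Z')$. Here $V,Z,Z'$ are independent, and $Z,Z'$ have density $\prod_j2\sin^2(\pi z_j)$ on $[0,1]^p$. Then $\int|\nabla\sqrt f|^2=2\pi^2p/\delta$, so the law belongs to $\mathcal C(\delta)$. Its mutual information is the entropy of $V$.

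Along a subsequence with $u_n\log n$ bounded, $n=O(S'/\log S')$. By \citep{wuyang,jvhw}, the minimax mean-squared error for entropy on $S'$ symbols stays bounded away from zero at such sample sizes. Samples of $(X,Y)$ can be simulated from samples of $V$, so the same is true of $I(X;Y)$.
\end{proof}

\begin{remark}[The Gaussian regimes]
Part (a) gives consistency of KSG along every sequence with $u_n\to\infty$, which is left open in \citep{gw}. It also places $\mathcal C(\delta)$ inside $\cK_N(C(S/N)^{1/(10p)})$ for $N\ge S$. The general estimator \eqref{eq:estimator} is therefore consistent on these channels when $u_n\log n/\log\log n\to\infty$. Part (b) uses the extra regularity to remove the iterated logarithm.
\end{remark}

\section{Discussion}

Accuracy of KSG at sample size $N$ is itself a structural assumption on a distribution, and Theorem~\ref{thm:main} measures its statistical strength exactly. The constant $4/\pi^2$ does not depend on the dimensions or on $k$, because these affect only lower-order factors in the estimates. The lower bound concerns the full class $\cK_N(\epsilon)$. Particular subfamilies, such as the Gaussian one, can be much easier.

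The results are asymptotic, and we make no claim about performance at moderate sample sizes. The exponents $\nu$ and $1/(10p)$ have not been optimized, and the theorem does not describe the risk at $\gamma=4/\pi^2$. The estimators also do not certify that the sampled law lies in the relevant class. They therefore do not provide distribution-free confidence bounds of the kind limited by \citep{mcallester}.

\appendix
\numberwithin{equation}{section}

\section{Variance of the Thinned Scores}
\label{app:variance}

We use the standard reverse-neighbor bound, in the form of \citep[Lemma~C.1]{gw}. In a finite subset of $\R^d$ without distance ties, a given point is among the $m$ nearest neighbors of at most $C_dm$ other points.

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
The Mecke equation and Poisson thinning give $\E\widehat D(\theta)=D(n'\theta)$ for $\theta\in[0,1]$. Both sides are entire, because $|T_\theta(w,\cW)|\le2H_{|\cW|}(|\theta|+|1-\theta|)^{|\cW|}$. The identity thus holds for all $\theta$, and it remains to bound the variance.

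By \eqref{eq:rank}, the $x$-part of $T_\theta$ is $\sum_j\Psi_{k_j}(\ell_j,m_j)$, where
\begin{equation}
\Psi_{k'}(\ell,m)=\sum_{i<k',\ i\le\ell}\binom\ell i\theta^{i+1}(1-\theta)^{\ell-i}\int_0^1(1-v)^i(1-\theta v)^{m-\ell}\dd v.
\label{eq:Psi}
\end{equation}
Indeed, competitor $j$ must be kept, along with exactly $i<k_j$ of the $\ell_j$ points counted by $\ell_j$. The integral is the mean of $(1+i+\Bin(m-\ell,\theta))^{-1}$. The formula extends to complex $\theta$ as a polynomial identity.

We have $|\theta|\le2$, $|1-\theta v|\le e^{-\eta v}$ for $0\le v\le1$, and $m+1\le(\ell+1)(m-\ell+1)$. With $K=C\eta^{-k-3}$, these imply
\[
|\Psi_{k'}(\ell,m)|\le\frac{Ke^{-\eta\ell/2}}{m+1},\qquad
|\Psi_{k'}(\ell,m+1)-\Psi_{k'}(\ell,m)|\le\frac K{(m+1)^2}.
\]

Insert a point $w_*$ into $\cW$, and fix an old query. Let $\ell_*$ and $m_*$ count its old competitors that are closer than $w_*$ in the joint distance and the $x$-distance, respectively. The ranks $m_j$ are distinct, and there are three kinds of change.
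\begin{itemize}
\item A term whose $\ell_j$ changes has $\ell_j\ge\ell_*$. Together these terms change by at most $2Ke^{-\eta\ell_*/2}H_{|\cW|}$.
\item A term in which only $m_j$ changes has $m_j\ge m_*$. Together these terms change by at most $2K/(m_*+1)$.
\item The new term is at most $K/(m_*+1)$ in modulus.
\end{itemize}
For every $m$, at most $Cm$ queries have $\ell_*<m$, and at most $Cm$ have $m_*<m$. Summing over the old queries gives at most $CK\eta^{-1}H_{|\cW|}$. The new query adds at most $KH_{|\cW|}$, and the $y$-part is treated identically. One insertion therefore changes $n'\widehat D(\theta)$ by at most $C\eta^{-k-4}H_{|\cW|}$.

The Poincar\'e inequality for Poisson processes \citep[Ch.~18]{last} bounds the variance by $n'$ times the mean squared effect of inserting one point drawn from $P$. This is at most $C\eta^{-2k-8}(\log n')^2/n'$.
\end{proof}

At $\theta=\eta=1$, the same insertion bound and the Efron--Stein inequality give \eqref{eq:var}.

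\section{Marginal Counts and Local Information}
\label{app:counts}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
Given the query, $s=c(R)$ has density $\kappa_{m,k}(s)\le Cm(ms)^{k-1}e^{-ms}$, and $R=r_s$ almost surely. Since $\E\log s=\psi(k)-\psi(m)$,
\[
\E\Ihat_{m,k}-\int_0^1\E[\iota_s]\,\kappa_{m,k}(s)\dd s
=\E[\psi(m)+\log a_s-\psi(N_x+1)]+\E[\psi(m)+\log b_s-\psi(N_y+1)].
\]
Condition on the query and on $s$, and put $V=N_x+1$ and $y=ma_s$. Then $V$ is $k$ or $k+1$ plus a $\Bin(m-1-k,(a_s-s)/(1-s))$ variable. The binomial mean lies within $ms+k+1$ of $y$. Using also $\E[(1+\Bin(j,\vartheta))^{-1}]\le1/\{(j+1)\vartheta\}$ and $V\ge1$, we obtain
\[
\|V-y\|_2\le C(1+ms)\sqrt{1+y},\qquad\E[1/V]\le C\frac{1+ms}{1+y}.
\]
Now $|\log(V/y)|\le|V-y|/\sqrt{Vy}$ and $|\psi(j)-\log j|\le1/j$. By the Cauchy--Schwarz inequality,
\[
\E|\psi(m)+\log a_s-\psi(V)|\le\frac{C(1+ms)^{3/2}}{\sqrt y}=\frac{C(1+ms)^{3/2}}{\sqrt{ms}}\sqrt{\frac s{a_s}}.
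\]
The same bound holds for the other marginal. Integrating over the query and against $\kappa_{m,k}$ proves the lemma.
\end{proof}

For signed combinations of estimates, the count errors must be combined before absolute values are taken.

\begin{lemma}[Linear combinations]
\label{lem:linear}
Let $\kappa(s)=\sum_jv_jn_j(1-s)^{n_j-1}$, with integers $n_j\ge1$ and $\sum_jv_j=1$. Suppose that $|\kappa(s)|\le C_0L(1+Ls)^{-2}$ and $I(P)<\infty$. Then
\[
\Bigl|\sum_jv_j\E\Ihat_{n_j+1,1}-I(P)\Bigr|\le2C_0\int_0^1\{\E|\iota_s-\iota|+\chi(s)\}\varpi_L(s)\dd s.
\]
\end{lemma}

\begin{proof}
Fix the query, and use $A,B,a,c$ as in the proof of Proposition~\ref{prop:missing}. With $k=1$ and $m$ competitors, \eqref{eq:rank} gives
\[
\E H_{N_x}=\E\Bigl[\ind\{A<B\}\int_0^1m\{1-c-(a-c)v\}^{m-1}\dd v\Bigr].
\]
Let $\bar\kappa$ be the average of $\kappa$ over $[c,a]$. The weighted sum of these means is
\[
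\E[\ind\{A<B\}\bar\kappa]=\E\Bigl[\frac1a\int_c^a\kappa(s)\dd s\Bigr]+\E\Bigl[\frac ca\bar\kappa\Bigr]-\E[\ind\{B<A\}\bar\kappa].
\]
The variable $a$ is uniform, and $\{c<s\}=\{a<a_s\}$ up to a null set. The first term therefore equals $\int\kappa(s)\log(a_s/s)\dd s$.

For the other two terms, use $|\bar\kappa|\le C_0L/\{(1+Lc)(1+La)\}$. Writing $Lc/(1+Lc)=\int_0^cL(1+Ls)^{-2}\dd s$ bounds the second in absolute value by
\[
C_0\int_0^1\frac{L}{(1+Ls)^2}\int_{a_s}^1\frac{\mathrm da}{a(1+La)}\dd s.
\]
The inner integral is at most $\log\{1+1/(La_s)\}\le(La_s)^{-1/2}$. On $\{B<A\}$ the joint distance is $A$, so the third term is bounded by
\[
C_0\int_0^1\frac{L\dd s}{(1+Ls)(1+La_s)}.
\]
Each of these two bounds is at most $C_0\int\sqrt{s/a_s}\,\varpi_L(s)\dd s$. The other marginal is treated identically.

Finally, $\sum_jv_jH_{n_j}=\int\kappa(s)\log(1/s)\dd s$. By \eqref{eq:ksg}, the main terms combine to $\int\kappa(s)\E[\iota_s]\dd s$. Since $\int\kappa=1$ and $|\kappa|\le C_0\varpi_L$, the claim follows.
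\end{proof}

\section{Local Information under a Fisher Bound}
\label{app:fisher}

\begin{proof}[Proof of Lemma~\ref{lem:fisher}]
Divide both variables by $\sqrt\delta$. This preserves $\iota$, $\iota_s$, $\chi$, and the Lipschitz constant. The assumptions become
\[
\E\|X\|^2\le MS^{2/p},\qquad\E\|Y-\phi(X)\|^2\le M,\qquad\int|\nabla\sqrt f|^2\le M.
\]
By the Cauchy--Schwarz inequality, the last bound also holds for $f_X$ and $f_Y$, and all three densities have gradients of $L^1$ norm at most $2\sqrt M$.

\medskip\noindent\emph{Density ratios at one scale.}
Let $g$ be one of the three densities, on $\R^d$, and let $V\sim g$. Write $g_r(v)$ for the average of $g$ over the ball of radius $r$ about $v$. Put
\[
\Gamma_\rho=\sup_{\rho/2\le r\le\rho}\bigl|\log\{g_r(V)/g(V)\}\bigr|.
\]
We claim that $\|\Gamma_\rho\|_2\le C\rho^{1/5}$ for all $\rho>0$.

For these radii, $2^{-d}g_{\rho/2}\le g_r\le2^dg_\rho$. Also $\E[g_\rho(V)/g(V)]\le1$. To control the reverse ratio, partition $\R^d$ into cubes of side $\rho/2$. On each cube, $g_{\rho/2}$ is at least $2^{-d}$ times the cube average of $g$. The Gagliardo--Nirenberg inequality on the unit cube states that
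\[
\int|\varphi|^{2+4/d}\le C\Bigl(\int\varphi^2\Bigr)^{2/d}\int(\varphi^2+|\nabla\varphi|^2).
\]
Rescale it, apply it to $\sqrt g$ on each cube, and sum. This gives
\[
\E\bigl[\{g(V)/g_{\rho/2}(V)\}^{2/d}\bigr]\le C(1+\rho^2).
\]
Hence $(\E\Gamma_\rho^4)^{1/4}\le C\log(2+\rho)$, which proves the claim for $\rho\ge1$. For $\rho<1$,
\[
\E\min(\Gamma_\rho,1)\le C\int\sup_{\rho/2\le r\le\rho}|g_r-g|\le C\sup_{\|v\|\le\rho}\int|g(\cdot+v)-g|\le C\rho.
\]
Since $\Gamma_\rho^2\le\min(\Gamma_\rho,1)(1+\Gamma_\rho^2)$, the Cauchy--Schwarz inequality gives $\E\Gamma_\rho^2\le C\rho^{1/2}$. The claim follows.

\medskip\noindent\emph{Mass ratios at one scale.}
Let $\mu_1$ be the measure on $\R^p$ with density $x\mapsto\int|\partial_{y_1}f(x,y)|\dd y$. Its mass is at most $2\sqrt M$. Bounding $f$ by the integral of $|\partial_{y_1}f|$ along lines gives $c(\rho)\le2\rho\,\mu_1(B(x,\rho))$. For every $x'$, splitting $B(x',\rho)$ into $4^p$ cubes of side $\rho/2$ gives
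\[
\int_{B(x',\rho)}\frac{P_X(\mathrm dx)}{P_X(B(x,\rho/2))}\le4^p.
\]
By Fubini's theorem, $\E[c(\rho)/a(\rho/2)]\le C\rho$. Since $c(r)\le a(r)$, the variable $\sup_{\rho/2\le r\le\rho}\sqrt{c(r)/a(r)}$ has $L^2$ norm at most $\min(1,C\sqrt\rho)\le C\rho^{1/5}$. The same holds with $b$ in place of $a$.

Splitting according to the dyadic scale of $r_s$ and using the Cauchy--Schwarz inequality, we conclude that
\begin{equation}
\E|\iota_s-\iota|+\chi(s)\le C\sum_{\rho\in2^{\mathbb Z}}\rho^{1/5}\,\Pp(r_s>\rho/2)^{1/2}.
\label{eq:dyadic}
\end{equation}

\medskip\noindent\emph{The radius.}
Let $s\le1/2$ and $A\ge1$. The set $\{\|x\|\le AS^{1/p},\ \|y-\phi(x)\|\le A\}$ has probability at least $1-CA^{-2}$. If $\rho\le AS^{1/p}$, it is covered by at most $CSA^{2p}(\rho^{-p}+\rho^{-2p})$ cubes of side $\rho$. Any such cube containing a query with $r_s>\rho$ has mass less than $s$. Therefore
\begin{equation}
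\Pp(r_s>\rho)\le CA^{-2}+CSsA^{2p}(\rho^{-p}+\rho^{-2p}).
\label{eq:radius}
\end{equation}
To cover larger $\rho$, put $w_0=(0,\phi(0))$. Then $\E\|W-w_0\|^2\le CS^{2/p}$, so a ball of radius $CS^{1/p}$ about $w_0$ has mass at least $1/2$. Thus $r_s\le\|W-w_0\|+CS^{1/p}$. Markov's inequality gives \eqref{eq:radius} for $\rho>AS^{1/p}$ as well.

Put $\rho_s=\max\{(Ss)^{1/p},(Ss)^{1/(2p)}\}$. For $\rho\ge\rho_s$, the choice $A=(\rho/\rho_s)^{1/4}$ gives $\Pp(r_s>\rho)\le C(\rho_s/\rho)^{1/2}$. The sum in \eqref{eq:dyadic} is then at most $C\rho_s^{1/5}$, as required.

For $s>1/2$, use $|\iota_s-\iota_{1/2}|\le2\log2$, $\chi(s)\le2$, and $\rho_s\ge\rho_{1/2}\ge1/2$.
\end{proof}

\end{document}
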